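# How Much Local Data Does Distributed Variance Reduction Need? A Three-Halves Law for Linear Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed stochastic variance reduced methods reuse the same local samples in every round. For non-quadratic losses, their similarity-based analyses call for about $\kappa^2$ samples per worker, where $\kappa$ is the condition number. We determine the true requirement, up to logarithmic factors, for ridge-regularized linear predictors with a bounded number of outputs, arbitrary smooth convex losses, randomly split data and accurate local updates. If the server selects among $p$ workers at random, the threshold for convergence in expectation is $\max\{\kappa,\kappa^{3/2}/\sqrt p\}$. Above it, convergence is global and linear in every dimension. Below it, a model with at most two outputs diverges exponentially. The analysis measures restricted smoothness in a norm built from the data, and it applies to problems on which no partition satisfies the usual similarity conditions.

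## 1 Introduction

Empirical risk minimization on a large data set is commonly shared among $n$ workers. Each stores $m=N/n$ of the $N$ samples and talks to a parameter server (PS). Since communication is expensive, the workers should make as much progress as possible between exchanges.

Cen, Zhang, Chi, Chen and Liu [1] analyzed a simple way to do this. The PS broadcasts a point and the global gradient there. Each worker runs an SVRG [2] or SARAH [3] loop on its own samples, and the PS keeps one output at random. The resulting methods, D-SVRG and D-SARAH, converge linearly under *distributed restricted smoothness*:
$$\|\nabla(f_k-f)(x)-\nabla(f_k-f)(x^*)\|\le c\|x-x^*\|\quad\text{for all }x,k. \tag{1}$$
Here $f_k$ is a local loss, $f$ is the global loss, and $c$ must be a small fraction of the strong convexity parameter $\sigma$. Sampling fluctuations of $L$-smooth losses have size $L/\sqrt m$, so this condition asks for $m\gtrsim\kappa^2$, where $\kappa=L/\sigma$.

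For quadratic losses, about $\kappa$ local samples already give a good approximation of $f$. Other losses are harder, because the iterate depends on the local samples and can move to a point where they misrepresent the rest of the data. We therefore ask: *how many samples must a worker hold before it can safely reuse them in every round?*

### 1.1 Contributions of This Paper

Let the PS select uniformly among $p$ workers, so that $p=n$ is the rule of [1] and $p=1$ is a fixed worker. Define
$$m^*=\max\{\kappa,\ \kappa^{3/2}/\sqrt p\}.$$

- We prove that $\tilde O(m^*)$ samples per worker give global linear convergence for linear predictors. No bounded domain, Hessian regularity or bound on the dimension is needed.
- We prove that $\Omega(m^*)$ samples are necessary, already with two outputs. The example that produces the exponent $3/2$ diverges for *every* equal partition.
- We identify a benefit of random selection. It lowers the threshold by a factor $\sqrt p$, until the value $\kappa$ of the quadratic case is reached.

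**Table 1.** Local sample size that gives a logarithmic number of rounds, ignoring logarithmic factors. Asterisks mark this paper's results, which have matching lower bounds.

| Method | Samples | Assumptions |
|---|---|---|
| DSVRG [4] | $\kappa$ | extra data |
| Without-replacement SVRG [5] | $\kappa$ | least squares |
| D-SVRG, D-SARAH [1] | $\kappa^2$ | quadratic losses |
| Statistical preconditioning [6] | $\kappa$ | quadratic losses |
| Statistical preconditioning [6] | $\kappa^2$ | linear predictors, Lipschitz Hessian, bounded domain |
| One fixed worker* | $\kappa^{3/2}$ | linear predictors |
| D-SVRG, D-SARAH* | $\kappa+\kappa^{3/2}/\sqrt n$ | linear predictors |

### 1.2 Related Work

The local subproblem is that of DANE [7] and of the surrogate likelihood method [8]. Its connection to SVRG appears in [9]. Fan, Guo and Wang [10] obtain dimension-dependent contraction factors for generalized linear models. The closest work is by Hendrikx et al. [6], who remove the dimension through uniform concentration of Hessians, with refinements for sub-Gaussian features. Recent analyses such as [11, 12] take similarity, at the minimizer or everywhere, as an assumption. Remark 1 shows that Euclidean similarity conditions cannot certify our threshold.

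Several of our tools are known. We use Maurey's sparsification [13], perceptron-based covers [14] and chaining. The comparison of local and global second moments follows the idea of optimistic rates [15]. Dimension-free uniform convergence of gradients is studied in [16]. Using extra coordinates to memorize a sample is a standard device in lower bounds for stochastic convex optimization [17, 18]. To our knowledge, the threshold, the inequality in Theorem 2 and the two-round instability in Theorem 3 are new.

### 1.3 Paper Organization

Section 2 fixes the model. Sections 3 and 4 state the convergence and divergence results, Section 5 proves them, and Section 6 concludes. Supporting lemmas are proved in the appendix.

## 2 Problem Setup

Fix sample losses $\ell_1,\dots,\ell_N$ on $\mathbb R^d$, where $N=nm$ and $n\ge2$. For a partition into sets $\mathcal M_1,\dots,\mathcal M_n$ of size $m$, put
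$$f=\frac1N\sum_{i=1}^N\ell_i,\qquad f_k=\frac1m\sum_{i\in\mathcal M_k}\ell_i .$$
Let $x^*$ minimize $f$, and let $f^*=f(x^*)$. We write $\|\cdot\|$ for the Euclidean and operator norms. The letter $C$ denotes absolute constants that may change from line to line.

### 2.1 The Distributed Framework

**Algorithm 1.** Fix $1\le p\le n$ and a point $x^0$ that does not depend on the partition. For $t=0,1,\dots$:

1. The PS collects the local gradients at $x^t$ and broadcasts $\nabla f(x^t)$.
2. The PS draws $k=k_t$ uniformly from $\{1,\dots,p\}$, independently of the partition and the past.
3. Worker $k$ returns an approximate minimizer $x^{t+1}$ of
$$F_t(y)=f_k(y)-\langle\nabla f_k(x^t)-\nabla f(x^t),y\rangle .$$

Selecting a worker before or after the local computation gives the same process. Since $\nabla F_t(x^t)=\nabla f(x^t)$, the local updates of D-SVRG and D-SARAH are one loop of SVRG or SARAH on $F_t$, started at $x^t$.

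### 2.2 Assumptions

**Assumption 1 (Linear predictors).** Each loss has the form $\ell_i(x)=\phi_i(A_ix)+\frac\sigma2\|x\|^2$. Here $A_i\in\mathbb R^{q\times d}$, $\|A_i\|\le1$, and $\phi_i$ is convex with $L$-Lipschitz gradient. We set $\kappa=L/\sigma\ge1$.

This covers logistic, Huber and squared hinge losses, as well as their multi-output versions.

**Assumption 2 (Random split).** The partition is uniformly random.

Independent and identically distributed data are covered by conditioning on the unordered sample.

**Assumption 3 (Accurate local updates).** Let $\nu=1/(32\kappa^3)$ and fix $B\ge3$. Conditionally on the partition, the past and $k_t$,
$$\mathbb E\|\nabla F_t(x^{t+1})\|^2\le\nu^2\|\nabla f(x^t)\|^2,$$
and $\|\nabla F_t(x^{t+1})\|\le B\|\nabla f(x^t)\|$ almost surely.

Exact minimization satisfies Assumption 3. So do D-SVRG and D-SARAH with a polynomially small step size and a polynomially long loop. A cheaper choice repeats their loop $O(\log(e\kappa))$ times locally, with step size $\Theta(1/L)$. Appendix B verifies these claims.

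## 3 Convergence above the Threshold

### 3.1 Linear Convergence

**Theorem 1.** *Suppose that Assumptions 1–3 hold. Let $T\ge1$ be an integer, let $\delta\in(0,1/2]$, and suppose that*
$$m\ge C\,m^*\log^3(e\kappa)\Big(q+\log\frac{NT\log B}{\delta}\Big).$$
*With probability at least $1-\delta$ over the partition,*
$$\mathbb E\|x^t-x^*\|^2\le16\kappa^{5/2}\,4^{-t}\|x^0-x^*\|^2,\qquad 0\le t\le T,$$
*where the expectation is over the randomness of the algorithm.*

Since $f(x)-f^*\le L\|x-x^*\|^2$, expected accuracy $\epsilon$ takes $O(\log(e\kappa L\|x^0-x^*\|^2/\epsilon))$ rounds. With repeated local loops, a round costs $O((N/n)\log(e\kappa))$ gradient evaluations per worker. The linear speed-up of [1] is thus retained up to logarithms. The accuracy enters the sample requirement only through $\log\log(1/\epsilon)$.

### 3.2 Restricted Smoothness in a Data-Dependent Norm

Let $U$ be a symmetric $1/2$-net of the unit sphere in $\mathbb R^q$, with $|U|\le2\cdot5^q$. Then $\max_{u\in U}\langle u,v\rangle\ge\|v\|/2$ for all $v$, so the unit ball lies in $2\operatorname{conv}U$. Put
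$$\mathcal D=\{A_i^\top u:\ i\le N,\ u\in U\},\qquad W=\max\{1,(\kappa/p)^{1/4}\},$$
so that $m^*=\kappa W^2$. Let $\|\cdot\|_W$ be the norm with unit ball
$$\{v:\|v\|\le1\}+W\operatorname{conv}\mathcal D .$$
This norm does not depend on the partition, and it satisfies
$$\|v\|_W\le\|v\|\le2W\|v\|_W,\qquad \|A_i^\top\xi\|_W\le2\|\xi\|/W. \tag{2}$$
Finally, define
$$G_k(x)=\nabla f_k(x)-\nabla f_k(x^*),\qquad \Delta_k(x)=G_k(x)-\nabla f(x).$$
The left side of (1) is $\|\Delta_k(x)\|$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Fix $\rho>0$ and $\delta\in(0,1/2]$, and let $\Lambda=q+\log(N/\delta)$. If $m\ge Cm^*\Lambda\log^3(e\kappa)$, then with probability at least $1-\delta$,*
$$\|G_k(x)\|_W\le\rho\quad\Longrightarrow\quad\Big(\frac1p\sum_{j=1}^p\|\Delta_j(x)\|_W^2\Big)^{1/2}\le\frac\rho8$$
*simultaneously for all $x\in\mathbb R^d$ and $k\le n$.*

Theorem 2 takes the place of (1). An exact update satisfies $G_{k_t}(x^{t+1})=\Delta_{k_t}(x^t)$, so the theorem expresses a contraction. Because it is uniform in $x$, it applies to iterates that depend on reused samples.

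## 4 Divergence below the Threshold

**Theorem 3.** *Let $n\ge2$, $1\le p\le n$ and $m\le10^{-9}m^*$. There are a data set satisfying Assumption 1 with $q\le2$ and a point $x^0\ne x^*$ with the following property. With probability at least $1/3$ over a random partition, every local update satisfying Assumption 3 gives*
$$\mathbb E\|x^{2t}-x^*\|^2\ge4^t\|x^0-x^*\|^2\quad\text{for all }t\ge0.$$
*If $m\ge\kappa/100$, this holds for every equal partition.*

By strong convexity, the expected optimality gap also diverges.

The exponent comes from a cycle of two rounds. In the first, a worker leaves an imprint of its sample in the iterate, of relative size $\sqrt{\kappa/m}$. If the same worker is selected again, it amplifies that imprint by $\kappa/\sqrt m$. The total gain is $\kappa^{3/2}/m$, and it occurs with probability $1/p$.

**Remark 1.** Consider the two-output example of Section 5.3, with $\kappa$ large and $m$ arbitrary. For every partition, the constant in (1) is $\Omega(L/\sqrt m)$, and the smoothness constant of $f_k-f$ is $\Omega(L)$. When $m\ll\kappa^2$, no partition of these data meets the condition of [1]. Theorem 1 nevertheless gives convergence from $m=\tilde O(m^*)$ onward.

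## 5 Proofs of Main Theorems

In Sections 5.1 and 5.2 we divide the losses by $L$, so that $L=1$ and $\sigma=1/\kappa$.

### 5.1 The Data-Dependent Bound (Theorem 2)

Replacing $\phi_i(\cdot)$ by $\rho^{-2}\phi_i(\rho\,\cdot)$ and $x$ by $x/\rho$ reduces the claim to $\rho=1$.

For an array $c=(c_i)_{i\le N}$ of vectors in $\mathbb R^q$, write
$$|c|^2=\frac1N\sum_i\|c_i\|^2,\qquad |c|_k^2=\frac1m\sum_{i\in\mathcal M_k}\|c_i\|^2,\qquad |c|_\infty=\max_i\|c_i\|,$$
$$Z_j(c)=\frac1m\sum_{i\in\mathcal M_j}A_i^\top c_i-\frac1N\sum_iA_i^\top c_i .$$
Let $g_i(x)=\nabla\phi_i(A_ix)$. Then $\Delta_j(x)-\Delta_j(y)=Z_j(g(x)-g(y))$ and $\Delta_j(x^*)=0$.

Co-coercivity of the $\nabla\phi_i$ gives
$$|g(x)-g(y)|^2+\sigma\|x-y\|^2\le\langle\nabla f(x)-\nabla f(y),x-y\rangle .$$
Consequently,
$$\begin{aligned}|g(x)-g(y)|_\infty\le\|x-y\|&\le\kappa\|\nabla f(x)-\nabla f(y)\|,\\ |g(x)-g(y)|&\le\sqrt\kappa\,\|\nabla f(x)-\nabla f(y)\|.\end{aligned} \tag{3}$$
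The same bounds hold with $f_k$ and $|\cdot|_k$ in place of $f$ and $|\cdot|$.

The next two lemmas are proved in Appendix A.

**Lemma 1.** *There are finite sets $\mathcal N$ and $\mathcal E_1,\mathcal E_2,\dots$, independent of the partition, with the following properties.*

*(a) We have $0\in\mathcal N$, $\log|\mathcal N|\le CW^2\Lambda$, and $\|w\|\le2W$ on $\mathcal N$. Every $v$ with $\|v\|_W\le2$ is within Euclidean distance $3$ of $\mathcal N$.*

*(b) We have $\log|\mathcal E_l|\le C4^l\Lambda$. For every $\|e\|\le1$, some $e'\in\mathcal E_l$ satisfies $\max_i\|A_i(e-e')\|\le2^{-l}$.*

**Lemma 2.** *Fix an array $c$ and a number $u\ge\Lambda$, and put $u_s=u/s+\Lambda$. With probability at least $1-2e^{-u}$, both of the following hold.*

*(a) For each $s\le n$, the $s$-th largest of the numbers $\|Z_j(c)\|_W$ is at most*
$$\frac{|c|}{\sqrt m}+\frac CW\Big(|c|\sqrt{\frac{u_s}m}+|c|_\infty\min\Big\{1,\frac{u_s}m\Big\}\Big).$$

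*(b) For each $k\le n$, we have $|c|^2\le2|c|_k^2+C|c|_\infty^2u/m$.*

Set $\theta=\sqrt{\kappa W^2\Lambda/m}$. By hypothesis, $\theta\log^{3/2}(e\kappa)$ is below a sufficiently small absolute constant.

**Step 1: concentration at reference points.** For $w\in\mathcal N$, let $z(w)$ be the unique solution of $\nabla f(z)=w$. These points do not depend on the partition, and $z(0)=x^*$.

Apply Lemma 2(a), with $s=1$ and $u=CW^2\Lambda$, to all arrays $g(z(w))-g(z(w'))$. By (3) and a union bound, with probability at least $1-\delta/2$,
$$\|\Delta_j(z(w))-\Delta_j(z(w'))\|_W\le\Big(\sqrt{\frac\kappa m}+\frac{C(\theta+\theta^2)}W\Big)\|w-w'\|\le\frac{C\theta}W\|w-w'\|$$
for all $j,w,w'$. Taking $w'=0$ gives the first bound below, and (2) gives the second:
$$\|\Delta_j(z(w))\|_W\le C\theta\le1,\qquad \|\Delta_j(z(w))-\Delta_j(z(w'))\|\le\tfrac12\|w-w'\|. \tag{4}$$

**Step 2: every relevant point is near a reference point.** Suppose that $\|G_k(x)\|_W\le1$. Define
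$$R(w)=G_k(x)-G_k(z(w))=G_k(x)-\Delta_k(z(w))-w,$$
and choose $w\in\mathcal N$ minimizing $\|R(w)\|$.

By (4), the vector $G_k(x)-\Delta_k(z(w))$ has $W$-norm at most $2$. It is therefore within distance $3$ of some $w'\in\mathcal N$. Then $\|w'-w\|\le\|R(w)\|+3$, and (4) yields
$$\|R(w)\|\le\|R(w')\|\le3+\tfrac12(\|R(w)\|+3).$$
Hence $\|R(w)\|\le9$. Write $z=z(w)$ and $h=g(x)-g(z)$. The local version of (3) gives
$$\|x-z\|\le9\kappa,\qquad |h|_k\le9\sqrt\kappa. \tag{5}$$

**Step 3: decomposition of the remainder.** Let $\gamma_l=9\kappa2^{-l}$, and let $J\le C\log(e\kappa)$ be the first index with $\gamma_J\le1/96$. Put $e_0=0$. For $1\le l\le J$, Lemma 1(b) provides $e_l\in9\kappa\mathcal E_l$ with
$$\max_i\|A_i(x-z-e_l)\|\le\gamma_l .$$
Define $h_i^l=g_i(z+e_l)-g_i(z)$ if this vector has norm greater than $2\gamma_l$, and $h_i^l=0$ otherwise. Before truncation, the vector is within $\gamma_l$ of $h_i$. Thus
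$$h^0=0,\qquad \|h_i^l-h_i\|\le3\gamma_l,\qquad \|h_i^l\|\le2\|h_i\| .$$
By (5), the increments $c^l=h^l-h^{l-1}$ satisfy
$$|c^l|_\infty\le9\gamma_l,\qquad |c^l|_k\le36\sqrt\kappa. \tag{6}$$

**Step 4: concentration of the increments.** The array $c^l$ is determined by $(w,e_{l-1},e_l)$. It therefore lies in a family that is independent of the partition and has log-cardinality at most $C(W^2+4^l)\Lambda$. Apply Lemma 2 to every member, with $u$ a sufficiently large constant times $(W^2+4^l)\Lambda$. The total failure probability is at most $\sum_{l\ge1}2e^{-4^l\Lambda}\le\delta/2$.

Lemma 2(b) and (6) give
$$|c^l|^2\le C\kappa+C\kappa^24^{-l}(W^2+4^l)\Lambda/m\le C\kappa(1+\theta^2).$$
Hence $|c^l|\le C\min\{\sqrt\kappa,\gamma_l\}$.

In Lemma 2(a) we have $u_s\le CW^2\Lambda+C4^l\Lambda/s$. The functions $\sqrt t$ and $\min\{1,t\}$ are subadditive, so we may treat the two summands separately. For the first, use $|c^l|\le C\sqrt\kappa$, $|c^l|_\infty\le C\kappa$ and $\min\{1,t\}\le t$. For the second, use $|c^l|\le|c^l|_\infty\le9\gamma_l$ and $\min\{1,t\}\le\sqrt t$. The $s$-th largest of the $\|Z_j(c^l)\|_W$ is then at most
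$$\frac{C(\theta+\theta^2)}W+\frac{C\kappa}W\sqrt{\frac\Lambda{sm}} .$$
Squaring and averaging over $s\le p$ gives
$$\frac1p\sum_{j=1}^p\|Z_j(c^l)\|_W^2\le C\theta^2+\frac{C\kappa^2\Lambda\log(ep)}{W^2pm}\le C\theta^2\log(e\kappa). \tag{7}$$
For $p\le\kappa$, the last step uses $\kappa/p=W^4$. For $p>\kappa$, it uses $W=1$ and the fact that $\log(ep)/p$ is decreasing.

Finally,
$$\Delta_j(x)=\Delta_j(z)+\sum_{l=1}^JZ_j(c^l)+Z_j(h-h^J),$$
and the last term has norm at most $6\gamma_J\le1/16$. By (4), (7) and the triangle inequality,
$$\Big(\frac1p\sum_{j=1}^p\|\Delta_j(x)\|_W^2\Big)^{1/2}\le C\theta\log^{3/2}(e\kappa)+\frac1{16}\le\frac18 .$$
The events in Steps 1 and 4 do not depend on $x$ or $k$, so the bound is simultaneous. ∎

### 5.2 Linear Convergence (Theorem 1)

We may assume $x^0\ne x^*$. Put $k_{-1}=1$ and $\rho_t=\|G_{k_{t-1}}(x^t)\|_W$. Strong convexity, smoothness and (2) give
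$$\|x^t-x^*\|\le2\kappa W\rho_t,\qquad \max\{\|\nabla f(x^t)\|,\|\Delta_j(x^t)\|\}\le4\kappa W\rho_t. \tag{8}$$
The definition of $F_t$ gives
$$G_{k_t}(x^{t+1})=\Delta_{k_t}(x^t)+\nabla F_t(x^{t+1}). \tag{9}$$
Hence $\rho_{t+1}\le8\kappa^2B\rho_t$ almost surely. Also $\rho_0\le R:=2\|x^0-x^*\|$.

Apply Theorem 2 at all scales $2^iR$ with $-T\le i\le T\lceil\log_2(8\kappa^2B)\rceil$. There are at most $CT\log(e\kappa)\log B$ of them. Since $\kappa\le N$, the hypothesis on $m$ allows a union bound with total failure probability $\delta$. Fix a partition for which all these conclusions hold.

For $t<T$, the smallest scale that is at least $\rho_t$ is at most $2\rho_t+2^{-T}R$. Moreover, $4\nu\kappa W\le1/8$. Thus (8), (9) and Assumption 3 imply
$$\big(\mathbb E[\rho_{t+1}^2\mid\text{past}]\big)^{1/2}\le\tfrac38\rho_t+\tfrac182^{-T}R .$$
Minkowski's inequality and induction give $(\mathbb E\rho_t^2)^{1/2}\le2^{-t}R$ for $t\le T$. The theorem follows from (8) and $W^2\le\sqrt\kappa$. ∎

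### 5.3 Divergence (Theorem 3)

Here we normalize $\sigma=1$ and $L=\kappa$. Call round $t$ *accurate* if $\|\nabla F_t(x^{t+1})\|\le\kappa^{-3}\|\nabla f(x^t)\|$. By Markov's inequality, this has conditional probability at least $1-2^{-10}$.

**Case I: $m<\kappa/100$.** Take $d=q=1$, $A_i=1$ and $x^0=1$. Let $\phi_i(v)=\kappa v^2/2$ for $\lfloor n/2\rfloor$ samples, and $\phi_i=0$ for the others. Then $f'(x)=(1+h)x$ with $h\ge\kappa/(3m)\ge33$.

If the selected worker holds none of the special samples, an accurate round gives
$$|x^{t+1}|\ge\big(h-\kappa^{-3}(1+h)\big)|x^t|\ge16|x^t|.$$
Each worker holds a special sample with probability at most $1/2$. By Markov's inequality, with probability at least $1/3$, at least a quarter of the $p$ eligible workers hold none. For such partitions, $\mathbb E|x^t|^2\ge(16^2/8)^t$.

**Case II: $m\ge\kappa/100$.** The hypothesis now forces $m^*=\kappa^{3/2}/\sqrt p$. Put
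$$\lambda=10^{-4}\kappa,\qquad \alpha=\lambda^{-1/2},\qquad \beta=\alpha/10,\qquad \tau=\lambda/m,\qquad \Gamma=\lambda^{3/2}/m .$$
Then $\tau\le0.01$, $\Gamma\ge1000\sqrt p$, and $\alpha=\tau/\Gamma\le0.01$.

Write $x=(w,y_1,\dots,y_N)$. Let $A_ix=(w,y_i)$ and $\phi_i=\lambda\psi$, where
$$\psi(w,y)=\tfrac12(w+y)_+^2+\tfrac12(-\alpha w-y)_+^2+\tfrac12(-0.9\alpha w+y)_+^2 .$$
The function $\psi$ is convex and $5$-smooth, so Assumption 1 holds. The minimizer is $x^*=0$.

Fix any equal partition, and let $\Phi_k=G_k^{-1}\circ\Delta_k$ be the exact update of worker $k$. For $a>0$, define
$$\mathcal C(a)=\{(w,y):\ w=-a,\ \|y\|_\infty\le2\tau\beta a,\ \|y\|\le a\}.$$
The following lemma is proved in Appendix C.

**Lemma 3.** *If $x\in\mathcal C(1)$, then for every $k$ we have $\Phi_k(\Phi_k(x))=(-a,y)$ with*
$$a\ge0.006\,\Gamma,\qquad \|y\|_\infty\le1.04\,\tau\beta a,\qquad \|y\|\le a/50 .$$

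Suppose that worker $k$ performs two accurate rounds from $x\in\mathcal C(1)$. An accurate update from a point $v$ is within $2\kappa^{-2}\|v\|$ of $\Phi_k(v)$. The map $\Phi_k$ is $2\kappa$-Lipschitz and fixes $0$. The result therefore differs from $\Phi_k(\Phi_k(x))$ by at most
$$12\|x\|/\kappa\le17/\kappa\le\tau\beta/100,$$
where we used $\tau\beta=\Gamma/(10\lambda)\ge10^6/\kappa$. By Lemma 3, it lies in $\mathcal C(a')$ for some $a'\ge\Gamma/200$.

By positive homogeneity, such a pair of rounds sends each point of $\mathcal C(a)$ into some $\mathcal C(a')$ with $a'\ge a\Gamma/200$. Start at $x^0=(-1,0)$. Each successive pair of rounds is accurate and uses a single worker with conditional probability at least $1/(2p)$. Therefore
$$\mathbb E\|x^{2t}\|^2\ge\Big(\frac{\Gamma^2}{2p\cdot200^2}\Big)^t\ge4^t .\qquad∎$$

To verify Remark 1, consider the points $(1,-\mathbf 1_{\mathcal M_k})$ and $(0,-\mathbf 1_{\mathcal M_k})$. The $w$-coordinates of $\Delta_k$ there are $-\lambda(1-\frac1n)(1+\alpha-\alpha^2)$ and $-\lambda(1-\frac1n)\alpha$, respectively. The first point has norm $\sqrt{m+1}$, and the two points are at distance $1$. Both claims follow.

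## 6 Conclusions

For linear predictors with a fixed number $q\ge2$ of outputs, distributed variance reduction with accurate local updates needs $\tilde\Theta(\kappa+\kappa^{3/2}/\sqrt p)$ reusable samples per worker. This threshold belongs to Algorithm 1 and is not a lower bound for all distributed methods. It concerns convergence in expectation, as in [1]. For large $p$, almost sure convergence may need fewer samples.

For $q=1$, Theorem 1 applies, but our lower bound is only $\Omega(\kappa)$, so the exact threshold remains open when $p\ll\kappa$. We also leave open the thresholds for averaging the local outputs and for a single local loop with step size $\Theta(1/L)$.

## References

[1] S. Cen, H. Zhang, Y. Chi, W. Chen, T.-Y. Liu. Convergence of distributed stochastic variance reduced methods without sampling extra data. arXiv:1905.12648.

[2] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.

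[3] L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.

[4] J. Lee, Q. Lin, T. Ma, T. Yang. Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity. arXiv:1507.07595.

[5] O. Shamir. Without-replacement sampling for stochastic gradient methods. arXiv:1603.00570.

[6] H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, L. Massoulié. Statistically preconditioned accelerated gradient method for distributed optimization. arXiv:2002.10726.

[7] O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML, 2014.

[8] M. Jordan, J. Lee, Y. Yang. Communication-efficient distributed statistical inference. arXiv:1605.07689.

[9] S. Reddi, J. Konečný, P. Richtárik, B. Póczos, A. Smola. AIDE: Fast and communication efficient distributed optimization. arXiv:1608.06879.

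[10] J. Fan, Y. Guo, K. Wang. Communication-efficient accurate statistical estimation. arXiv:1906.04870.

[11] P. Richtárik, A. Sadiev, Y. Demidovich. A unified theory of stochastic proximal point methods without smoothness. arXiv:2405.15941.

[12] Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, S. Stich. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663.

[13] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1980–81.

[14] T. Zhang. Covering number bounds of certain regularized linear function classes. JMLR, 2002.

[15] N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010.

[16] D. Foster, A. Sekhari, K. Sridharan. Uniform convergence of gradients for non-convex learning and optimization. NeurIPS, 2018.

[17] V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. NeurIPS, 2016.

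[18] I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021.

[19] V. Yurinskii. Exponential inequalities for sums of random vectors. J. Multivariate Analysis, 1976.

## Appendix A: Preliminaries

### A.1 Proof of Lemma 1

Elements of $\mathcal D$ have norm at most $1$, and $\log(|\mathcal D|+1)\le C\Lambda$.

(a) Let $r=\lceil4W^2\rceil$. Let $\mathcal N$ consist of the vectors $\frac{2W}r\sum_{s=1}^ra_s$ with $a_s\in\mathcal D\cup\{0\}$. If $\|v\|_W\le2$, then $v=v_0+2W\mathbb Ea$, where $\|v_0\|\le2$ and $a$ is a random element of $\mathcal D$. For independent copies $a_s$ of $a$,
$$\mathbb E\Big\|\frac{2W}r\sum_{s=1}^r(a_s-\mathbb Ea)\Big\|^2\le\frac{4W^2}r\le1 .$$
Some realization therefore gives a point of $\mathcal N$ within $3$ of $v$.

(b) Put $\gamma=2^{-l}$ and start from $e'=0$. While $\|A_i(e-e')\|>\gamma$ for some $i$, there is an $a\in\mathcal D$ with $\langle a,e-e'\rangle>\gamma/2$. Adding $\gamma a/2$ to $e'$ reduces $\|e-e'\|^2$ by more than $\gamma^2/4$. The procedure thus stops within $4/\gamma^2$ steps. Take $\mathcal E_l$ to be the set of sums of at most $4/\gamma^2$ elements of $(\gamma/2)\mathcal D$. ∎

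### A.2 Proof of Lemma 2

We use Bernstein's inequality for norms [19]. Let $\xi_i$ be independent vectors in a finite-dimensional normed space, with $\|\xi_i\|\le b$ and $\sum_i\mathbb E\|\xi_i\|^2\le V$. Then, with probability at least $1-e^{-v}$,
$$\Big\|\sum_i\xi_i\Big\|\le\mathbb E\Big\|\sum_i\xi_i\Big\|+C(\sqrt{Vv}+bv). \tag{10}$$
This is the martingale Bernstein inequality applied to the Doob martingale of the norm, whose increments are bounded by $\|\xi_i\|+\mathbb E\|\xi_i\|$.

(a) First assign each sample to a worker independently and uniformly, keeping the factor $1/m$ in $Z_j$. Fix a set $I$ of $s$ workers, and equip $(\mathbb R^d)^I$ with the sum of the $W$-norms. The variable $Y_I=\sum_{j\in I}\|Z_j(c)\|_W$ is the norm of $\sum_i(X_i-\mathbb EX_i)$, where
$$X_i=\big(\mathbf 1\{i\in\mathcal M_j\}A_i^\top c_i/m\big)_{j\in I}.$$
By (2), $X_i$ has norm at most $2\|c_i\|/(mW)$, and it is nonzero with probability at most $s/n$. Thus (10) applies with
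$$b=\frac{4|c|_\infty}{mW},\qquad V=\frac{16s|c|^2}{mW^2}.$$
Also $\mathbb EY_I\le\sum_{j\in I}(\mathbb E\|Z_j(c)\|^2)^{1/2}\le s|c|/\sqrt m$.

Now condition on $|\mathcal M_j|=m$ for all $j\in I$. These sets then have the same joint law as under Assumption 2. The conditioning event has probability at least $(N+1)^{-s}$, because each successive size is conditionally binomial with mode $m$.

Take $v=u+5s\log N$. Under Assumption 2, the probability that the resulting bound fails for some $I$ is at most
$$\sum_{s\ge1}n^s(N+1)^se^{-u}N^{-5s}\le e^{-u}.$$
The $s$-th largest norm is at most $\max_{|I|=s}Y_I/s$. This proves (a) with $u_s/m$ in place of the minimum. When $u_s>m$, use the deterministic bound $\|Z_j(c)\|_W\le4|c|_\infty/W$ instead.

(b) Under independent assignment, $|c|_k^2$ has mean $|c|^2$ and variance at most $|c|_\infty^2|c|^2/m$, and its summands are at most $|c|_\infty^2/m$. The scalar Bernstein inequality and the AM–GM inequality give
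$$|c|^2\le2|c|_k^2+C|c|_\infty^2v/m$$
with probability at least $1-e^{-v}$. Take $v=u+5\log N\le6u$, condition on $|\mathcal M_k|=m$, and sum the failure probabilities over $k$. ∎

## Appendix B: Local Updates Satisfying Assumption 3

The function $F=F_t$ is $\sigma$-strongly convex and is an average of convex $L'$-smooth terms, where $L'=L+\sigma\le2L$. Consider one loop of length $M$ with step size $\eta<1/(2L')$, started at $x$ and returning a uniformly random inner iterate $y$.

By [2, Theorem 1], SVRG multiplies the expected gap in $F$ by at most
$$\frac1{\sigma\eta M(1-2L'\eta)}+\frac{2L'\eta}{1-2L'\eta}.$$
Passing from gaps to squared gradient norms costs one overall factor $2\kappa$. By [3, Theorem 4], SARAH multiplies the expected squared gradient norm by at most
$$\frac1{\sigma\eta(M+1)}+\frac{\eta L'}{2-\eta L'}.$$
With $\varepsilon_0=\nu^2/(2\kappa)$, either method meets the mean-square requirement in one loop with $\eta=\varepsilon_0/(8L')$ and $M=\lceil64\kappa/\varepsilon_0^2\rceil$. Alternatively, $\eta=1/(10L')$ and $M=\lceil100\kappa\rceil$ make both factors at most $1/2$. Then $O(\log(e\kappa))$ loops suffice, each with a locally computed snapshot gradient and cost $O(m+\kappa)$.

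Both loops satisfy $\|y-x\|\le\eta M\|\nabla F(x)\|$ on every sample path. For SVRG, this follows because $I-\eta\nabla\ell_i$ is nonexpansive. For SARAH, co-coercivity shows that the norm of the recursive gradient never increases. Each loop therefore multiplies $\|\nabla F\|$ by at most $1+L'\eta M$. In all these cases we may take $\log B=O(\log^2(e\kappa))$.

## Appendix C: Proof of Lemma 3

Let $S=\mathcal M_k$ and $\omega_i=\mathbf 1\{i\in S\}-1/n$. Then $\sum_i\omega_i=0$ and $\sum_i|\omega_i|=2m(1-1/n)$. The coordinates of $b=\Delta_k(w,y)$ are
$$b_w=\tau\sum_i\omega_i\,\partial_w\psi(w,y_i),\qquad b_i=\tau\omega_i\,\partial_y\psi(w,y_i). \tag{11}$$

The point $G_k^{-1}(b)$ is found as follows. For $i\notin S$, we have $y_i=b_i$. For $i\in S$, let $y_i(w)$ solve
$$y+\tau\partial_y\psi(w,y)=b_i. \tag{12}$$
The coordinate $w$ then solves
$$H(w):=w+\tau\sum_{i\in S}\partial_w\psi(w,y_i(w))=b_w .$$
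The function $H$ is strictly increasing, since it is the derivative of a strongly convex function obtained by partial minimization.

If $w=-a<0$ and $|y|\le2\tau\beta a$, exactly the last two terms of $\psi$ are active, and
$$\partial_w\psi=-1.81\alpha^2a+\beta y,\qquad \partial_y\psi=-\beta a+2y. \tag{13}$$

**First round.** Put $s=\tau\beta(1-1/n)$. For $x\in\mathcal C(1)$, equations (11) and (13) give
$$|b_w|\le0.4\lambda\alpha s,\qquad b_i\in[-1.04s,-0.96s]\ \ (i\in S),\qquad b_i\in[0,1.04s]\ \ (i\notin S).$$
Let $w\in[0.9s,1.1s]$ and $i\in S$. The left side of (12) has slope at least $1$ in $y$, so
$$|y_i(w)-b_i|\le\tau|\partial_y\psi(w,b_i)|\le0.02s .$$
Hence $y_i(w)\in[-1.06s,-0.94s]$. Using $\alpha\le0.01$ and $\lambda\alpha\ge100$, we obtain
$$H(0.9s)\le0.9s-0.9\lambda\alpha s<-0.4\lambda\alpha s,\qquad H(1.1s)\ge\lambda(0.04-1.06\alpha)s>0.4\lambda\alpha s .$$
The $w$-coordinate of $\Phi_k(x)$ therefore lies in $[0.9s,1.1s]$.

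**Second round.** At $\Phi_k(x)$, these ranges give $\partial_w\psi\le0.16s$ for $i\in S$ and $\partial_w\psi\ge0.88s$ for $i\notin S$. They also give $|\partial_y\psi|\le4s$ for all $i$. By (11), the vector $b'=\Delta_k(\Phi_k(x))$ satisfies
$$b'_w\le-0.72\lambda(1-1/n)s\le-0.018\,\Gamma,\qquad |b_i'|\le0.04\,\tau\beta|\omega_i| .$$
Define $y_i(\cdot)$ and $H$ using $b'$. For $a\ge1$ and $i\in S$, the value
$$y_i(-a)=\frac{b_i'+\tau\beta a}{1+2\tau}$$
has modulus at most $1.04\tau\beta a$. It lies in the region where (13) holds, so it solves (12). It follows from (13) that $-3a\le H(-a)\le-2a$.

Since $H(-1)\ge-3>b_w'$, the solution of $H(w)=b'_w$ is $w=-a$ with $a>1$. Thus $3a\ge0.018\,\Gamma$, which is the first claim. The coordinates outside $S$ equal $b_i'$, so $\|y\|_\infty\le1.04\tau\beta a$. Finally,
$$\|y\|^2\le m(1.04\tau\beta a)^2+N(0.04\tau\beta/n)^2\le2m\tau^2\beta^2a^2=\frac{\tau a^2}{50}\le\Big(\frac a{50}\Big)^2 .\qquad∎$$
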